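# The Cost of a Lipschitz Constraint in Sensitivity Analysis for Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal sensitivity model bounds the log odds ratio $h$ by which selection departs from "missing at random". Zhao, Small and Bhattacharya (2019) suggested also requiring $h$ to be $L$-Lipschitz, and noted that their percentile bootstrap interval remains valid. We ask how much longer than necessary this interval is. With $d$ continuous covariates, it exceeds the interval of an oracle who knows the worst-case $h$ by a term of order $\min\{(L/n)^{2/d},L^{-2}\}$ whenever this is not negligible against $n^{-1/2}$, up to a logarithm if $d=4$. Every uniformly valid interval is subject to a similar bound with $4/d$ in place of $2/d$, and for $d\ge8$ we attain that bound at smooth densities up to logarithms. For fixed $L$, the bootstrap matches the oracle exactly when $d\le3$, and some uniformly valid method does exactly when $d\le7$. If the oracle must also be matched when $L$ grows, the thresholds are $2$ and $5$.

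## 1. Introduction

When outcomes are missing or treatments are not randomized, inverse probability weighting (IPW) removes selection bias only under an assumption that the data cannot confirm. The marginal sensitivity model of Tan (2006) relaxes this assumption. It lets the log odds of selection differ from those of the propensity score by any function $h(x,y)$ of the covariates and the outcome with $|h|\le\lambda$. Zhao, Small and Bhattacharya (2019), hereafter ZSB, obtained confidence intervals for this model by optimizing the IPW estimate over $h$ within each bootstrap resample.

The worst-case $h$ jumps from $-\lambda$ to $\lambda$ as the outcome crosses a threshold, which is often implausible. In their Section 6.3, ZSB therefore proposed adding a Lipschitz constraint on $h$. The partially identified region shrinks, the computation is still a linear program, and the coverage proof is unchanged. That proof does not say whether the interval stays close to the smaller region. There is reason for doubt. Without the constraint the optimizer is described by one threshold, whereas with it the optimizer can bend to follow the sample.

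In this paper we determine how close the interval stays, and how close any valid interval can stay. The answer involves the number $d$ of covariates and the Lipschitz constant $L$ through

$$\Delta_k=\min\{(L/n)^{k/d},\,L^{-2}\},\qquad k=2,4 .$$

1. In the population, the constraint acts in a layer of outcomes of width about $1/L$. For large $L$ it moves each end of the region inward by an explicit multiple of $L^{-2}$ (Proposition 3).
2. The percentile bootstrap gives back an amount of order $\Delta_2$. Its one-sided coverage tends to the nominal level if and only if $\sqrt n\,\Delta_2\to0$ (Theorem 1).
3. No uniformly valid method avoids a loss of order $\Delta_4$ when $\Delta_4$ is at least of order $n^{-1/2}$ (Theorem 2). A method that estimates the worst-case $h$ and then certifies its near-optimality attains this order, up to logarithms, for $d\ge8$ (Theorem 3).

The lower bounds hold at every distribution satisfying Assumption 1 below. The table shows when the loss is negligible against sampling error, at smooth densities.

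| | $L$ fixed | $L$ fixed or growing |
|---|---|---|
| Percentile bootstrap | $d\le3$ | $d\le2$ |
| Best uniformly valid method | $d\le7$ | $d\le5$ |

Sections 2 and 3 describe the problem and the worst-case sensitivity model. Section 4 contains the main results, and Section 5 treats the average treatment effect. Related work and limitations are discussed in Section 6. Proofs are in the Appendix.

## 2. Background and Notation

We observe $n$ independent copies of $(A,X,AY)$, where $A$ indicates response and $Z=(X,Y)\in\Omega=[0,1]^{d+1}$. Write $\bar X=(1,X')'$. For a fixed $\kappa>0$, let $\mathcal P$ consist of all laws under which $\kappa\le P(A=1\mid X)\le1-\kappa$ and the smallest eigenvalue of $E\bar X\bar X'$ exceeds $\kappa$.

The working propensity model is logistic, with nonresponse odds $o_\beta(x)=e^{-\beta'\bar x}$, and may be misspecified. The maximizers $\beta_0$ of the expected log-likelihood form a bounded set as the law ranges over $\mathcal P$. We compute the maximum likelihood estimate $\hat\beta$ over a fixed closed ball $\Theta$ whose interior contains the closure of that set.

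Let $\Pi=P(A=1,Z\in\cdot)$ and $\Pi_n=n^{-1}\sum_iA_i\delta_{Z_i}$, and write $\Pi[f]$ for an integral. Define

$$\mu(h;\Pi,\beta)=\frac{\Pi[y(1+o_\beta e^h)]}{D(h)},\qquad D(h)=\Pi[1+o_\beta e^h].$$

The shifted estimand is $\mu^{(h)}=\mu(h;\Pi,\beta_0)$, and its stabilized IPW estimate is $\hat\mu^{(h)}=\mu(h;\Pi_n,\hat\beta)$. A star denotes a bootstrap version, with $\beta$ refitted. For any $\Pi$ and $\beta$,

$$\mu(h)-\mu(h')=\Pi\big[(y-\mu(h'))\,o_\beta\,(e^h-e^{h'})\big]/D(h).\tag{1}$$

We use two standard facts. First, the log-likelihood is strongly concave on $\Theta$ and all variables are bounded, so Taylor expansion gives

$$\hat\mu^{(h)}=\mu^{(h)}+P_n\phi_h+O_P(1/n).\tag{2}$$

Here $P_n$ is the empirical law, and the expansion is uniform over $\mathcal P$ and over nonrandom $h$ with $|h|\le\lambda$. The influence function $\phi_h$ is uniformly bounded. It equals $A(Y-\mu^{(h)})(1+o_{\beta_0}e^h)/D(h)$ plus a linear combination of the logistic scores. Its variance $\sigma_h^2$ is estimated by the sandwich formula with error $O_P(n^{-1/2})$.

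Second, for the Lipschitz class $\mathcal H$ defined below, replacing integrands by constants on cubes of side $n^{-1/(d+3)}$ gives, uniformly over $\mathcal P$,

$$\sup_{h\in\mathcal H}|\hat\mu^{(h)}-\mu^{(h)}|=O_P(Ln^{-1/(d+3)}).\tag{3}$$

Both facts also hold for a bootstrap sample, under the joint law of the data and the resample.

## 3. The Lipschitz Sensitivity Model

Fix $\lambda>0$. Let $\mathcal H$ be the set of functions $h:\Omega\to[-\lambda,\lambda]$ that are $L$-Lipschitz for the Euclidean distance. Throughout, either $L$ is a fixed positive number, or $L=L_n\to\infty$ with $L\le\sqrt n$. Positive constants $c,C$ may change from line to line and never depend on $n$.

The upper end of ZSB's partially identified region is

$$\mu^+=\max_{h\in\mathcal H}\mu^{(h)}=\mu^{(h^+)}.$$

The lower end is handled by replacing $Y$ with $1-Y$.

**Assumption 1.** The law of the data belongs to $\mathcal P$, the measure $\Pi$ has a continuous positive density $\pi$ on $\Omega$, and $|\mu^+-E[Y\mid A=1]|$ is bounded away from zero.

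The last condition is used to make $h^+$ unique. If $\mu^+=E[Y\mid A=1]$, adding a constant to $h^+$ does not change the estimand.

We first describe what replaces the threshold rule of the unconstrained model. For $t\in[0,1]$ and $p=(x,y)$, with $q$ ranging over $\Omega\cap\{y=t\}$, let

$$T_th(p)=\begin{cases}\min\{\lambda,\ \min_q[h(q)+L|p-q|]\},&y\ge t,\\ \max\{-\lambda,\ \max_q[h(q)-L|p-q|]\},&y\le t.\end{cases}$$

Call $h$ *saturated at $t$* if $T_th=h$. Define the layer $S_t=\{p\in\Omega:|y-t|\le2\lambda/L\}$.

**Proposition 1.** *If $h\in\mathcal H$, then $T_th\in\mathcal H$ is saturated at $t$, satisfies $(y-t)(T_th-h)\ge0$, and equals $\lambda\,\mathrm{sign}(y-t)$ outside $S_t$. For any $\Pi\neq0$ and $\beta$, some maximizer of $\mu(\cdot\,;\Pi,\beta)$ is saturated at the maximum value. Under Assumption 1, every maximizer of $\mu^{(h)}$ is.*

**Proposition 2.** *Under Assumption 1, $h^+$ is unique, and every $h\in\mathcal H$ satisfies*

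$$\|h-h^+\|_\infty\le CL^2(\mu^+-\mu^{(h)})^{1/(3d+9)}.$$

For large $L$ the worst case is nearly a ramp in $y$. Let $\mu^+_\infty$ be the upper end without the Lipschitz constraint and $D_\infty$ the corresponding denominator. Write $[s]_\lambda$ for $s$ truncated to $[-\lambda,\lambda]$.

**Proposition 3.** *Under Assumption 1, as $L\to\infty$,*

$$L^2(\mu^+_\infty-\mu^+)\to\Big(\sinh\lambda-\frac{\lambda^2}{\sinh\lambda}\Big)\frac1{D_\infty}\int o_{\beta_0}(x)\,\pi(x,\mu_\infty^+)\,dx .$$

*If $h_n\in\mathcal H$ is saturated at $\mu^+$ and $\mu^+-\mu^{(h_n)}=o(L^{-2})$, then*

$$L\int_\Omega\big|h_n-[\lambda\coth\lambda-1+L(y-\mu^+)]_\lambda\big|\to0 .$$

## 4. Confidence Limits for the Mean Response

### 4.1. The oracle limit

Fix a one-sided level $\alpha\in(0,1/2)$ with normal critical value $z_\alpha$, and let $Q_{1-\alpha}$ denote a bootstrap quantile. ZSB's upper limit and the *oracle limit* are

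$$U_n=Q_{1-\alpha}\Big(\max_{h\in\mathcal H}\hat\mu^{*(h)}\Big),\qquad U_n^\circ=Q_{1-\alpha}\big(\hat\mu^{*(h^+)}\big).$$

Under Assumption 1, $\sigma_{h^+}\ge c$. Indeed, $(y-\mu^+)(1+o_{\beta_0}e^{h^+})$ has the sign of $y-\mu^+$ and at least its modulus, so its variance given $(X,A=1)$ is bounded below. By (2) and the Berry–Esseen theorem,

$$U_n^\circ=\mu^++P_n\phi_{h^+}+z_\alpha\sigma_{h^+}/\sqrt n+o_P(n^{-1/2}).\tag{4}$$

We call an upper limit $V_n$ *oracle equivalent* if $V_n-U_n^\circ=o_P(n^{-1/2})$.

### 4.2. The percentile bootstrap

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $\sqrt n\,\Delta_2\to0$, then $U_n$ is oracle equivalent.*
2. *If $\liminf\sqrt n\,\Delta_2>0$, then $U_n-U_n^\circ\ge c\Delta_2$ with probability tending to one. Moreover, $U_n-U_n^\circ=O_P(\Delta_2)$, with an extra factor $\log n$ when $d=4$.*

*Hence $P(U_n<\mu^+)\to\alpha$ if and only if $\sqrt n\,\Delta_2\to0$, and $P(U_n<\mu^+)\to0$ if $\sqrt n\,\Delta_2\to\infty$.*

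For $L=n^b$, the coverage is asymptotically exact if and only if $b<1-d/4$ or $b>1/4$. In these cases ZSB's minimax inequality is asymptotically an equality, since the union of the single-model limits lies between $U_n^\circ$ and $U_n$. For $d\ge3$ and $L\asymp n^{1/(d+1)}$, the loss has the same order as the whole gain in Proposition 3.

The lower bound rests on the following fact: a fixed fraction of the observations in the layer can be moved without disturbing any other.

**Lemma 1.** *Suppose Assumption 1 holds and put $t=\mu^+$. Let $Z_1,\dots,Z_m$ be i.i.d. on $S_t$ with density between $cL$ and $CL$, where $m\to\infty$. With probability tending to one, there are $h'\in\mathcal H$ and a set $I$ of at least $cm$ indices with the following properties. The function $h'$ equals $h^+$ outside $S_t$ and at each $Z_i$ with $i\notin I$. For $i\in I$,*

$$|Y_i-t|\ge c/L,\qquad \mathrm{sign}(Y_i-t)\,(h'-h^+)(Z_i)\ge cL^2\min\{m^{-2/d},L^{-2}\}.$$

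The upper bound rests on a deterministic inequality. Although $h$ has $d+1$ arguments, its optimality can be checked to accuracy $4^{-j}$ using about $2^{jd}$ linear statistics. Put $j_0=\max\{0,\lfloor\log_2L\rfloor\}$.

**Lemma 2.** *Let $\tilde\Pi$ have finite support $G\subset\Omega$. Let $t\in[0,1]$, $\beta\in\Theta$ and $a=(y-t)o_\beta$, and let $\tilde h$ maximize $\tilde\Pi[ae^h]$ over $\mathcal H$. There are families $\mathcal G_j$, $j\ge j_0$, of nonzero nonnegative functions on $G$ with the following properties, where $C$ does not depend on $\tilde\Pi$, $t$ or $\beta$.*

*(a) $\sum_{g\in\mathcal G_j}g\le1_{S_t}$.*

*(b) $\mathcal G_j$ is a union of subfamilies indexed by $i=j_0,\dots,j$. The $i$-th has at most $C2^{jd}$ members, all supported in $\{|y-t|\le C2^{-i}\}$.*

*(c) For every measure $\Pi'$ on $G$, every $h\in\mathcal H$ and every $J\ge j_0-1$,*

$$\Pi'[a(e^h-e^{\tilde h})]\le C\sum_{j=j_0}^J\sum_{g\in\mathcal G_j}\min\Big\{L4^{-j},\frac{\omega_g}L\Big\}\,\big|(\Pi'-\tilde\Pi)[g]\big|+CL4^{-J}\Pi'(S_t).\tag{5}$$

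*Here $\omega(p)=\max_{|q-p|\le C/L}|h-\tilde h|(q)$, and $\omega_g$ is the minimum of $\omega$ on the support of $g$.*

To apply Lemma 2 we *round* measures to the grid of mesh $n^{-2}$. This changes integrals of $ae^h$ against a measure of bounded mass by at most $CL/n^2$.

### 4.3. A lower bound for all valid limits

ZSB's coverage guarantee requires neither densities nor smoothness. We ask competing methods for the uniform version of that guarantee. Call $V_n$ *uniformly valid* if

$$\limsup_n\ \sup_{P\in\mathcal P}P\{V_n<\mu^+(P)\}\le\alpha .$$

**Theorem 2.** *Suppose Assumption 1 holds, $\liminf\sqrt n\,\Delta_4>0$, and $V_n$ is uniformly valid. There is $c>0$ such that, for every $R\ge1$,*

$$\limsup_nP\big(V_n<\mu^++cR^{-2/d}\Delta_4\big)\le\alpha+1/R .$$

*Moreover, $V_n$ is not oracle equivalent.*

### 4.4. Constructing a shorter interval

We estimate the worst case from a smoothed distribution, form an ordinary limit for that one model, and add an upper confidence bound on its shortfall. Smoothness will affect the size of this bound but not its validity.

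Let $\ell=\log n$ and $\gamma=1/\{33(d+3)(d+4)\}$. Split the sample into three blocks of size $n_1=\lceil n/\ell\rceil$ and a fourth of size $n_4=n-3n_1$.

*Step 1.* From block 1 compute $\tilde\beta$ and a density estimate $\tilde\pi$ truncated to $[1/\ell,\ell]$. We require $\|\tilde\pi-\pi\|_\infty=O_P(n^{-1/2+\gamma/2})$ whenever $\pi\in C^\infty(\Omega)$ is positive. Projection on piecewise polynomials of sufficiently high fixed degree achieves this. Let $\tilde\Pi$ be the rounded version of $\tilde\pi$. Let $\tilde t=\max_h\mu(h;\tilde\Pi,\tilde\beta)$, with a maximizer $\tilde h$ saturated at $\tilde t$. Form the families $\mathcal G_j$ of Lemma 2 for $(\tilde\Pi,\tilde t,\tilde\beta)$.

*Step 2.* Let $\Pi_{(2)},\Pi_{(3)}$ be the rounded versions of $\Pi_n$ from blocks 2 and 3. Put $\tau_j=\ell^42^{jd/2}L/n$. Let $J$ be the largest $j\ge j_0$ with $\tau_j\le1$, or $j_0-1$ if there is none. For $j_0\le j\le J$, define $w_g=\tilde\Pi[g]+(L|\mathcal G_j|)^{-1}$ and

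$$B_j=L\sum_{g\in\mathcal G_j}\frac{(\Pi_{(2)}-\tilde\Pi)[g]\ (\Pi_{(3)}-\tilde\Pi)[g]}{w_g},\qquad\hat\chi_j=(2B_j+\tau_j)_+^{1/2}.$$

Also put $\hat s=\Pi_{(2)}(S_{\tilde t})+1/L$.

*Step 3.* From block 4 compute the estimate $\hat\mu_4$ of $\mu^{(\tilde h)}$ and its sandwich standard deviation $\hat\sigma_4$. Put $\hat\theta=|\tilde t-\hat\mu_4|+\ell/\sqrt n$. From the full sample compute

$$\hat\eta=\max\Big\{\|h-\tilde h\|_\infty:\ h\in\mathcal H,\ \hat\mu^{(h)}\ge\max_{h'}\hat\mu^{(h')}-Ln^{-1/(d+4)}\Big\},$$

$$\hat\eta_1=\min\Big\{\hat\eta,\ \Pi_n\big(|y-\tilde t|\le\ell(1/L+\hat\theta)\big)+\ell/\sqrt n\Big\}.$$

*Step 4.* Report $U_n^\dagger=\hat\mu_4+z_\alpha\hat\sigma_4/\sqrt{n_4}+\hat R$, where

$$\hat R=\ell\Big\{\sum_{j=j_0}^J\min\{4^{-j},\hat\eta/L^2\}\,\hat\chi_j+L4^{-J}\hat s+\hat\theta\hat\eta_1\Big\}+\frac1{\ell\sqrt n}.$$

**Theorem 3.** *The limit $U_n^\dagger$ is uniformly valid. Suppose in addition that Assumption 1 holds with $\pi\in C^\infty(\Omega)$.*

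1. *If $d\le5$, or if $d\le7$ and $L$ is fixed, then $U_n^\dagger$ is oracle equivalent.*
2. *If $d\ge8$, then $U_n^\dagger-U_n^\circ=O_P(\Delta_4\log^4n)+o_P(n^{-1/2})$.*

The table in Section 1 follows from Theorems 1–3. For fixed $L$ we have $\Delta_k\asymp n^{-k/d}$. The largest values of $\Delta_2$ and $\Delta_4$ over all $L$ are $n^{-2/(d+1)}$ and $n^{-4/(d+2)}$, reached at $L=n^{1/(d+1)}$ and $L=n^{2/(d+2)}$.

## 5. Confidence Limits for the Average Treatment Effect

In an observational study each arm has its own $h$. The largest estimate of the average treatment effect is the largest treated mean minus the smallest control mean.

**Corollary 1.** *Suppose Assumption 1 holds for $(A,X,Y)$ and for $(1-A,X,1-Y)$. Then Theorem 1 holds for ZSB's upper limit for the average treatment effect, with an oracle who knows the worst case in both arms.*

## 6. Discussion

### 6.1. Related work in sensitivity analysis

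Miratrix, Wager and Zubizarreta (2018) shorten bounds through shape restrictions on the outcome distribution. Tudball et al. (2023) give inference for parametric selection models with auxiliary constraints. Dorn and Guo (2023) and Dorn, Guo and Kallus (2025) obtain sharp bounds for the marginal model without a Lipschitz constraint, and the latter give efficient estimators. We know of no earlier analysis of the length or exact coverage of the Lipschitz interval.

### 6.2. Comparison with optimal transport

The dual of our linear program resembles a transport problem, with multiplicative constraints and with mass left unmatched where $|h|=\lambda$. For empirical transport costs in $\mathbb R^D$, the rate $n^{-2/D}$ is due to Chizat et al. (2020) for the quadratic cost. Manole and Niles-Weed (2024) extended it to smooth costs, including the distance cost between disjoint supports. Hundrieser, Staudt and Munk (2024) showed that the simpler of two supports governs the rate, an idea reflected in Proposition 1.

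Here $D=d+1$, and the two sides of the threshold are full-dimensional and touch. A Lipschitz entropy bound would give only $n^{-1/(d+1)}$. For fixed $L$ and $d\ge5$ the true order is $n^{-2/d}$. The dependence on $L$ comes from the interaction between the Lipschitz constraint and the odds ratio bound.

Several devices in the proofs are borrowed.

- Lemma 3(a) is the classical regularity of transport rays (see Caffarelli, Feldman and McCann, 2002). Kato and Wang (2026) also index an optimal plan by intermediate points.
- Lemma 2 adapts dyadic transport bounds (Fournier and Guillin, 2015) to a tree of segments.
- Step 2 combines the confidence balls of Robins and van der Vaart (2006) with multiscale testing as in Do Ba et al. (2011).
- Theorem 2 uses the resampling argument of Barber (2020).

### 6.3. Limitations

Our target is ZSB's region, which does not impose compatibility of $h$ with the observed data and is generally wider than the sharp identified set. The lower bounds concern intervals that cover this region. We treat only the Euclidean metric and bounded variables.

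We have not removed the logarithms in Theorems 1 and 3, or matched Theorem 2 when $d\in\{6,7\}$ and $L\to\infty$. The limit $U_n^\dagger$ shows what is attainable and is not tuned for practical sample sizes.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

On each side of $\{y=t\}$, the function $T_th$ is $L$-Lipschitz, and on the hyperplane it equals $h$. It is therefore saturated and, since $\Omega$ is convex, $L$-Lipschitz on $\Omega$. The Lipschitz property of $h$ gives $h\le T_th\le\lambda$ above the hyperplane and $-\lambda\le T_th\le h$ below it. Outside $S_t$ we have $L|p-q|>2\lambda$, so $T_th=\pm\lambda$.

If $t=\mu(h)$, then (1) gives $\mu(T_th)\ge\mu(h)$. When $\Pi$ has a positive density, the inequality is strict unless $T_th=h$. ∎

### A.2. Proof of Proposition 2

Put $t=\mu^+$, which is bounded away from $0$ and $1$. Let $K(h)=\Pi[(y-t)o_{\beta_0}e^h]$ and $\varepsilon=\mu^+-\mu^{(h)}$. By (1), $0\le K(h^+)-K(h)\le C\varepsilon$. Also $K(h^+)=-\Pi[y-t]$ is bounded away from zero.

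The function $\bar h=\log\{(e^h+e^{h^+})/2\}$ lies in $\mathcal H$, and $K(T_t\bar h)\le K(h^+)\le K(\bar h)+C\varepsilon$. Hence $\int|y-t|\,|T_t\bar h-\bar h|\le C\varepsilon$.

Let $\delta=\|T_t\bar h-\bar h\|_\infty$. The difference is $2L$-Lipschitz and vanishes at $y=t$. On a ball of radius $\delta/(4L)$ its modulus is therefore at least $\delta/2$, and there $|y-t|\ge\delta/(4L)$. Thus $\delta^{d+3}\le CL^{d+2}\varepsilon$. It suffices to prove $\|h-h^+\|_\infty\le C(L\delta^{1/3}+\varepsilon)$, and we may assume that $\delta$ is small.

Suppose $y(p)-t\ge s>0$ and $p\pm w\in\Omega$. We claim that

$$h(p+w)-h(p)+h^+(p-w)-h^+(p)\le C\delta+L|w|^2/s.\tag{6}$$

If $T_t\bar h(p)=\lambda$, then both $h(p)$ and $h^+(p)$ are at least $\lambda-C\delta$, and (6) follows.

Otherwise $e^{\bar h(q)+L|p-q|}-e^{\bar h(p)}\le C\delta$ for some $q$ on the hyperplane. The left side is the average of the corresponding nonnegative quantities for $h$ and $h^+$. So both functions increase by at least $L|p-q|-C\delta$ from $q$ to $p$. With $u=p-q$, the left side of (6) is then at most $C\delta+L(|u+w|+|u-w|-2|u|)\le C\delta+L|w|^2/|u|$. This proves the claim.

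Now take two points of $\{y-t\ge s\}$, divide the segment between them into $k$ equal steps, and sum (6) over the interior nodes. The sum telescopes, so $h-h^+$ has oscillation at most $C\{k\delta+L/(ks)\}$ on this set. The symmetric argument applies on $\{y-t\le-s\}$, and crossing the remaining strip adds at most $CLs$.

Choose $s=k^{-1/2}$ and $k\asymp\delta^{-2/3}$, or let $k\to\infty$ if $\delta=0$. Then $h-h^+$ is within $CL\delta^{1/3}$ of a constant $b\in[-2\lambda,2\lambda]$. Hence $|K(h)-e^bK(h^+)|\le CL\delta^{1/3}$, which gives $|b|\le C(L\delta^{1/3}+\varepsilon)$. ∎

### A.3. Proof of Proposition 3

Put $t=\mu^+$ and $w=o_{\beta_0}\pi$. By uniform continuity of $w$, uniformly over $h$ saturated at $t$,

$$L^2\,\Pi\big[(y-t)o_{\beta_0}(e^h-e^{\lambda\,\mathrm{sign}(y-t)})\big]=\int w(x,t)\int s\big(e^{h(x,t+s/L)}-e^{\lambda\,\mathrm{sign}\,s}\big)\,ds\,dx+o(1),$$

where $s$ ranges over $[-2\lambda,2\lambda]$. Write $b=h(x,t)$. The Lipschitz property and integration by parts show that the inner integral equals

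$$-\frac12\int_{-\lambda}^\lambda(u-b)^2e^u\,du-\int|s|\,\big|e^{[b+s]_\lambda}-e^{h(x,t+s/L)}\big|\,ds.\tag{7}$$

The first term is $-k_\lambda-(b-b_\lambda)^2\sinh\lambda$, where $k_\lambda=\sinh\lambda-\lambda^2/\sinh\lambda$ and $b_\lambda=\lambda\coth\lambda-1$. Thus (7) is at most $-k_\lambda$, with equality for the ramp $[b_\lambda+L(y-t)]_\lambda\in\mathcal H$.

For $h_n$ as in the statement, (7) must therefore tend to $-k_\lambda$ in $L^1(dx)$. This gives convergence to the ramp in measure in $(x,s)$, and so proves the second assertion.

Let $\Psi(t')=\Pi[(y-t')(1+o_{\beta_0}e^{\lambda\,\mathrm{sign}(y-t')})]$. Taking $h=h^+$ above gives $L^2\Psi(\mu^+)=k_\lambda\int w(x,\mu^+)\,dx+o(1)$. The function $\Psi$ is strictly decreasing and vanishes at $\mu_\infty^+$, where its derivative is $-D_\infty$. The first assertion follows. ∎

### A.4. A geometric lemma

For $h\in\mathcal H$, let $\mathrm{gap}(p,q)=L|p-q|-h(p)+h(q)\ge0$. Call $(p,q)$ *tight* if the gap is zero, in which case $h$ is linear on the segment. Call $b$ an *$\eta$-point with direction $v$* if $|v|=1$ and $(b+\eta v,b-\eta v)$ is a tight pair in $\Omega$.

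**Lemma 3.** *Let $b,b'$ be $\eta$-points with directions $v,v'$, and put $u=b-b'$.*

*(a) $|v-v'|\le|u|/\eta$.*

*(b) If $q\ne b$ is at distance $r$ from the line $b+\mathbb Rv$, then $\mathrm{gap}(b,q)\ge L\eta r^2/\{2|b-q|(|b-q|+\eta)\}$.*

*(c) Let $p=b+sv$ and $q'=b'-s'v'$, with $\eta\le s,s'\le K\eta$. If $(p,b)$ and $(b',q')$ are tight, then $\mathrm{gap}(p,q')\le C_KL|u|^2/\eta$.*

*Proof.* (a) Compare the top of each segment with the bottom of the other. This gives

$$4\eta\le|\eta(v+v')+u|+|\eta(v+v')-u|\le2\{|u|^2+\eta^2(4-|v-v'|^2)\}^{1/2}.$$

(b) With $w=b-q$, comparing $q$ with $b+\eta v$ gives $\mathrm{gap}(b,q)\ge L(|w|+\eta-|w+\eta v|)$. Now use

$$(|w|+\eta)^2-|w+\eta v|^2=2\eta(|w|-w\cdot v)\ge\eta r^2/|w|.$$

(c) We use $|rv+w|\le r+v\cdot w+|w|^2/(2r)$ twice. First,

$$h(b')\le h(b)-L\eta+L|\eta v-u|\le h(b)-Lv\cdot u+L|u|^2/(2\eta).$$

Second, $p-q'=(s+s')v+w$ with $w=u+s'(v'-v)$. Here $|w|\le(1+K)|u|$ by (a), and $v\cdot w\le v\cdot u$. So $|p-q'|\le s+s'+v\cdot u+C_K|u|^2/\eta$. Insert both bounds in $\mathrm{gap}(p,q')=L(|p-q'|-s-s')+h(b')-h(b)$. ∎

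### A.5. Proof of Lemma 1

Choose $\eta=c/L$ with $4\eta\le\min\{\lambda/(2L),t,1-t\}$. The argument is symmetric under reflection of $y$ and $h$, so assume that $E=\{x:h^+(x,t)\le0\}$ has measure at least $1/2$.

On $B=E\times[t+2\eta,t+4\eta]$ we have $h^+\le\lambda/2$. By saturation, each point of $B$ is the top of a tight segment ending on $\{y=t\}$, of length between $2\eta$ and $2\lambda/L$. Let $M$ be the compact set of midpoints of all such segments.

Each $p\in M$ is an $\eta$-point with $y(p)-t\in[\eta,2\eta]$, and its direction satisfies $v_y\ge c$. By Lemma 3(a), the map $p\mapsto p+(y(p)-t)v/v_y$ is well defined and $C$-Lipschitz. It maps $M$ onto $B$. Hence $M$ has volume at least $c/L$, and $P(Z_1\in M)\ge c$.

Put $\delta=\min\{m^{-1/d},1/L\}$. For $p\in M$, let $N(p)$ be the set of points of $S_t$ within $\delta$ of the line $p+\mathbb Rv$. It has diameter at most $C/L$ and probability at most $C\delta^d\le C/m$. Let $I$ consist of those $i$ for which $Z_i\in M$ and $N(Z_i)$ contains no other sample point. Then $E|I|\ge cm$.

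Let $\tau(p,p')$ be the probability of $N(p)\cap N(p')$, taken to be zero unless $p,p'\in M$. Conditioning on $Z_1,Z_2$ shows that the covariance of the events $\{1\in I\}$ and $\{2\in I\}$ is at most $C/m+E[m\tau(Z_1,Z_2)]$. The variable $m\tau(Z_1,Z_2)$ is bounded, and it tends to zero in probability:

- For fixed $L$, the two lines are almost surely distinct, so the tubes intersect in volume $O(\delta^{d+1})$.
- For $L\to\infty$, the tubes are disjoint with probability tending to one.

Chebyshev's inequality now gives $|I|\ge cm$ with probability tending to one.

For $i\in I$ and $k\ne i$, we have $\mathrm{gap}(Z_i,Z_k)\ge\varepsilon:=cL^2\delta^2$. This follows from Lemma 3(b) if $|Z_i-Z_k|\le4\lambda/L$, and otherwise the gap is at least $2\lambda$. Take $\varepsilon\le\lambda/2$ and set

$$h'(p)=\max\Big\{h^+(p),\ \max_{i\in I}\big[h^+(Z_i)+\varepsilon-L|p-Z_i|\big]\Big\}.$$

This function lies in $\mathcal H$. It exceeds $h^+$ by $\varepsilon$ at the points indexed by $I$, and agrees with $h^+$ at the other sample points. The added cones are at most $\lambda$ everywhere and at most $-\lambda$ below $S_t$, so $h'=h^+$ outside $S_t$. ∎

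### A.6. Proof of Lemma 2

*A plan on tight pairs.* Lipschitz functions on $G$ extend to $\Omega$ with the same constant and bounds. So $\tilde u=e^{\tilde h}$ solves the linear program of maximizing $\tilde\Pi[au]$ subject to

$$e^{-\lambda}\le u\le e^\lambda,\qquad u(p)\le e^{L|p-q|}u(q)\quad(p\neq q\in G).$$

Let $\nu(p)=a(p)\tilde u(p)\tilde\Pi\{p\}$, and let $F(p,q)$ be $\tilde u(p)$ times the Lagrange multiplier of the constraint $(p,q)$. Then $F\ge0$ is supported on pairs that are tight for $\tilde h$. Stationarity, multiplied by $\tilde u(p)$, reads

$$\nu(p)=\sum_qF(p,q)-\sum_qF(q,p)+m_+(p)-m_-(p),$$

where $m_\pm\ge0$ is supported on $\{\tilde h=\pm\lambda\}$.

The flow $F$ strictly decreases $\tilde h$. It is therefore acyclic, never enters $\{\tilde h=\lambda\}$, and never leaves $\{\tilde h=-\lambda\}$. Consequently the net outflow at $p$ lies between $0$ and $\nu(p)$. It equals $\nu(p)$ unless $\tilde h(p)=\lambda\,\mathrm{sign}\,\nu(p)$.

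Decompose $F$ into paths from net sources to net sinks. The ends of a path of tight pairs form a tight pair. We obtain weights $\Gamma(p,q)>0$ on a set of tight pairs with $y(p)>t>y(q)$, whose marginals are the moduli of the net outflows.

Let $\Phi=e^{h-\tilde h}-1$ and $r=d\Pi'/d\tilde\Pi$. The left side of (5) is $\sum_pr(p)\nu(p)\Phi(p)$. Since $\Phi\le0$ on $\{\tilde h=\lambda\}$ and $\Phi\ge0$ on $\{\tilde h=-\lambda\}$, the unmatched mass contributes nonpositively. Thus

$$\Pi'[a(e^h-e^{\tilde h})]\le\sum_{(p,q)}\Gamma(p,q)\{r(p)\Phi(p)-r(q)\Phi(q)\}.\tag{8}$$

Each pair has length at most $2\lambda/L$ and lies in $S_t$. So the right side is at most $CL^{-1}\Pi'(S_t)$, which proves the case $J=j_0-1$.

*A tree of pairs.* Give each pair the index $i=\max\{j_0,\lfloor-\log_2|p-q|\rfloor\}$, so that $2^{-i-1}<|p-q|\le C2^{-i}$. Fix an integer $k$ with $2^k\ge6\sqrt{d+1}$. Some coordinate varies by more than $2^{-i-k}$ on the middle third of the segment. Choose a point $b$ of that third with a coordinate in $2^{-i-k}\mathbb Z$.

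At level $j\ge j_0$, group the pairs by $\min\{i,j\}$ and by the dyadic cube of side $2^{-j}$ containing $b$. These partitions are nested. For a class $E$, put $s(E)=2^{-\min\{i,j\}}$. Its segments lie in $\{|y-t|\le Cs(E)\}$.

For each value of $\min\{i,j\}$ there are at most $C2^{jd}$ classes. For the value $j$, this is because $b$ is within $C2^{-j}$ of the hyperplane. For a value $i<j$, the points $b$ lie in $C2^{id}$ cubes of side $2^{-i}$. Within each such cube they lie on a bounded number of hyperplanes, which meet at most $C2^{(j-i)d}$ cubes of side $2^{-j}$.

If $(p,q)$ and $(p',q')$ belong to one class $E$ of level $j$, then $\mathrm{gap}(p,q')\le CL4^{-j}/s(E)$. For $i<j$ this is Lemma 3(c) with $\eta=2^{-i}/6$. Otherwise it follows from $|p-q'|\le C2^{-j}$. Since $h$ is Lipschitz, $(h-\tilde h)(p)-(h-\tilde h)(q')\le\mathrm{gap}(p,q')$. Hence, for a suitable $C_1$,

$$\max_{(p,q)\in E}\Phi(p)-\min_{(p,q)\in E}\Phi(q)\le e(E):=C_1L4^{-j}/s(E).$$

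*Constants on the tree.* The interval

$$I(E)=\Big[\max_E\Phi(p)-e(E),\ \min_E\Phi(q)+e(E)\Big]$$

contains $\max_E\Phi(p)$. Define $c(E)$ as the point of $I(E)$ nearest to $c(E^\uparrow)$, where $E^\uparrow$ is the parent of $E$ and $c(E^\uparrow)=0$ at level $j_0$.

By induction, $|c(E)|$ is at most the largest $|\Phi|$ at an endpoint in the level-$j_0$ ancestor of $E$. These endpoints form a set of diameter at most $C/L$. Also $|c(E)-c(E^\uparrow)|\le Ce(E)$. At level $j_0$ this holds because $e(E)\asymp1$. At later levels, $c(E^\uparrow)$ is within $e(E^\uparrow)\le4e(E)$ of $I(E)$.

Define

$$g_E^+(p)=\frac{\sum_{q:(p,q)\in E}\Gamma(p,q)}{C_2\,s(E)\,\tilde\Pi\{p\}},$$

and define $g_E^-$ likewise from the second marginal. Choose $C_2$ so that $|a|\tilde u\le C_2s(E)$ at the endpoints of pairs in $E$. Let $\mathcal G_j$ consist of these functions at level $j$. Then (a) and (b) hold, and $\tilde\Pi[g_E^+]=\tilde\Pi[g_E^-]$.

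On each class of level $J$, insert $\Phi(p)\le c(E)+e(E)$ and $\Phi(q)\ge c(E)-e(E)$ in (8). By (a), the terms containing $e(E)$ sum to at most $CL4^{-J}\Pi'(S_t)$. Telescoping $c(E)$ along ancestors turns the other terms into

$$C_2\sum_{j=j_0}^J\ \sum_{E\text{ of level }j}s(E)\{c(E)-c(E^\uparrow)\}\,(\Pi'-\tilde\Pi)[g_E^+-g_E^-].$$

The two bounds on $c$, together with $s(E)\le C/L$, give (5). ∎

### A.7. Proof of Theorem 1 and Corollary 1

Put $t=\mu^+$ and $M_n=\max_h\hat\mu^{*(h)}-\hat\mu^{*(h^+)}\ge0$. By (2), changing the level of a bootstrap quantile of $\hat\mu^{*(h^+)}$ by a small $\varepsilon$ moves it by at most $C\varepsilon/\sqrt n+o_P(n^{-1/2})$. It therefore suffices to prove the stated bounds for $M_n$ under the joint law. The assertions about coverage then follow from (4), applied along subsequences.

We use that $\Pi_n^*[f]$ has mean $\Pi[f]$ and variance at most $2\Pi[f^2]/n$.

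*Lower bound.* In case 2, $L\le Cn^{1/4}$. Apply Lemma 1 to the respondents in $S_t$, conditionally on their number $m$, which is of order $n/L$. With probability tending to one, the set $I$ has bootstrap mass at least $c/L$. Also $|\hat\mu^{*(h^+)}-t|=o_P(1/L)$. Now (1) gives

$$M_n\ge c\,L^{-1}\cdot L^{-1}\cdot L^2\min\{m^{-2/d},L^{-2}\}\ge c\Delta_2 .$$

*Reduction for the upper bound.* Let

$$W=\max_h\Pi_n^*\big[(y-t)o_{\hat\beta^*}(e^h-e^{h^+})\big],$$

with a maximizer $h_n$ saturated at $t$. By Proposition 1, $0\le W\le CL^{-1}\Pi_n^*(S_t)=O_P(L^{-2})$.

Let $\hat h$ be a saturated maximizer of $\hat\mu^{*(h)}$. By (1), with probability tending to one,

$$M_n\le CW+C\,|\hat\mu^{*(h^+)}-t|\ \Pi_n^*\big[|\hat h-h^+|\big].$$

The last factor is $o_P(1)$. For fixed $L$ this follows from (3) and Proposition 2. For $L\to\infty$, the display first shows that $M_n=o_P(1)$, so $\hat h$ and $h^+$ differ only in a layer of vanishing width. Thus $M_n\le CW+o_P(n^{-1/2})$.

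Put $N=n/L^{d+1}$. Passing to subsequences, we may assume that $N$ is bounded or tends to infinity. If it is bounded, then $\Delta_2\asymp L^{-2}$ and we are done. Assume from now on that $N\to\infty$, so $\Delta_2=(L/n)^{2/d}$.

*Localization.* Let $a=(y-t)o_{\beta_0}$. For $h$ saturated at $t$, the function $f_h=a(e^h-e^{h^+})$ vanishes outside $S_t$, is bounded by $C/L$, and is $C$-Lipschitz. Approximating it on cubes of side $\varepsilon/L$ gives

$$E\sup_h|(\Pi_n^*-\Pi)[f_h]|\le CL^{-2}\{\varepsilon+(N\varepsilon^{d+1})^{-1/2}\}.$$

The supremum is therefore $o_P(L^{-2})$. Replacing $\hat\beta^*$ by $\beta_0$ in the objective defining $W$ changes its value at $h$ by at most $C|\hat\beta^*-\beta_0|\,\Pi_n^*[|f_h|]$. Since $W\ge0$, it follows from (1) that $\mu^+-\mu^{(h_n)}=o_P(L^{-2})$.

Let $\tilde\Pi$ be the rounded $\Pi$, and let $\tilde h$ be a saturated maximizer of $\tilde\Pi[ae^h]$. This function is nonrandom, and $\mu^+-\mu^{(\tilde h)}=O(L/n^2)=o(L^{-2})$. Proposition 2 for fixed $L$, or Propositions 1 and 3 for $L\to\infty$, now give

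$$L\int_\Omega|h_n-\tilde h|=o_P(1),\qquad\|f_{h_n}\|_\infty+\|f_{\tilde h}\|_\infty=o_P(1).\tag{9}$$

So the replacement of $\hat\beta^*$ costs $o_P(n^{-1/2})$. Moreover, $\Pi_n^*[f_{\tilde h}]$ has nonpositive mean and variance $o(1/n)$. Hence

$$W\le\Pi'[a(e^{h_n}-e^{\tilde h})]+o_P(n^{-1/2}),$$

where $\Pi'$ is the rounded $\Pi_n^*$. Apply (5) with $2^{Jd}\asymp n/L$. Its last term is $O_P(4^{-J})=O_P(\Delta_2)$.

*The case $d\ge4$.* Here we are in case 2. By Lemma 2(a), (b) and the Cauchy–Schwarz inequality,

$$E\sum_{g\in\mathcal G_j}|(\Pi'-\tilde\Pi)[g]|\le C\sum_{i=j_0}^j(2^{jd}2^{-i}/n)^{1/2}\le C2^{jd/2}(nL)^{-1/2}.$$

The double sum in (5) thus has mean at most $C(L/n)^{1/2}\sum_{j=j_0}^J2^{j(d/2-2)}$. This is $O(\Delta_2)$ for $d\ge5$ and $O(\Delta_2\log n)$ for $d=4$.

*The case $d\le3$.* Here $N\to\infty$ implies $\Delta_2=o(n^{-1/2})$. Since $h_n-\tilde h$ is $2L$-Lipschitz,

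$$\omega(p)^{d+2}\le CL^{d+1}\int_{|q-p|\le C/L}|h_n-\tilde h|(q)\,dq .$$

By (9) and Hölder's inequality, $\tilde\Pi[1_{S_t}\omega^{1/4}]=o_P(1/L)$.

Put $\xi_j^2=\sum_{g\in\mathcal G_j}\{(\Pi'-\tilde\Pi)[g]\}^2/\tilde\Pi[g]$. Its mean is at most $C(j-j_0+1)2^{jd}/n$. Using $\min\{u,v\}\le u^{7/8}v^{1/8}$ and Cauchy–Schwarz, the double sum in (5) is at most

$$L^{3/4}\,\tilde\Pi[1_{S_t}\omega^{1/4}]^{1/2}\sum_{j\ge j_0}2^{-7j/4}\xi_j=o_P(L^{(d-3)/2}n^{-1/2}).$$

This proves Theorem 1.

For Corollary 1, the analogue of $M_n$ is the sum of the two arms' nonnegative terms, each of which obeys the bounds above. The oracle variance is bounded below by the conditioning argument of Section 4.1. ∎

### A.8. Proof of Theorem 2

Represent the observed law $P$ as follows. Draw $X$ from its marginal law, draw $Y$ from its law given $(X,A=1)$, and independently draw $A$ with probability $P(A=1\mid X)$. The resulting density of $Z$ is bounded above and below. So the layer $S_t$, with $t=\mu^+$, has probability $s\asymp1/L$.

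Let $m=\lceil Rn^2s^2\rceil$, which tends to infinity because $L\le Cn^{1/4}$. Draw $m$ points from the law of $Z$ given $Z\in S_t$. Obtain a random law $P'$ by replacing that conditional law with their empirical distribution. Leave the law outside the layer and the response probabilities unchanged.

Each bounded moment changes by $O_P(s/\sqrt m)=O_P(1/n)$. Hence $P'\in\mathcal P$ with probability tending to one, and $\mu^{(h^+)}(P')=t+O_P(1/n)$. Lemma 1 and (1), applied as in Section A.7, give

$$\mu^+(P')\ge t+c\min\{m^{-2/d},L^{-2}\}-O_P(1/n).$$

So $\mu^+(P')\ge t+cR^{-2/d}\Delta_4$ with probability tending to one, where $c$ does not depend on $R$.

A sample of size $n$ from $P'$, averaged over the construction, can be coupled with a sample from $P$ so that they agree unless one of the $m$ points is drawn twice. This has probability at most $n^2s^2/(2m)\le1/R$. Uniform validity now yields the displayed bound.

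If $V_n$ were oracle equivalent, (4) would make the probability in that bound at least $\alpha+c'R^{-2/d}-o(1)$ for large $R$. The condition $\liminf\sqrt n\,\Delta_4>0$ forces $d\ge6$. Hence $c'R^{-2/d}>1/R$ for large $R$, a contradiction. ∎

### A.9. Proof of Theorem 3

In the first two parts, constants and probability statements are uniform over $\mathcal P$.

*The statistics $\hat\chi_j$.* Condition on block 1, and let $\Pi'$ be the rounded $\Pi$. Put

$$\chi_j^2=L\sum_{g\in\mathcal G_j}\{(\Pi'-\tilde\Pi)[g]\}^2/w_g .$$

The statistic $B_j$ is the inner product of two independent vectors whose common mean has squared length $\chi_j^2$. Since $\sum_gg\le1$, their covariance matrix is bounded by $(L/n_1)\,\mathrm{diag}(\Pi'[g]/w_g)$. By the choice of $w_g$,

$$\sum_g(\Pi'[g]/w_g)^2\le2|\mathcal G_j|(1+\chi_j^2).$$

Put $\rho_j=(L/n_1)(2|\mathcal G_j|)^{1/2}$, which is at most $C\ell^{-5/2}\tau_j$. Since $\tau_j\le1$,

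$$\mathrm{Var}\,B_j\le2\rho_j(1+\chi_j^2)^{1/2}\chi_j^2+\rho_j^2(1+\chi_j^2)\le C\ell^{-5/2}(\chi_j^2+\tau_j)^2 .$$

There are $O(\ell)$ levels. By Chebyshev's inequality, with probability tending to one,

$$\chi_j^2\le\hat\chi_j^2\le3\chi_j^2+2\tau_j\quad\text{for all }j_0\le j\le J.\tag{10}$$

Chebyshev's inequality also gives $\Pi'(S_{\tilde t})\le2\hat s$ with probability tending to one. Finally, $\tilde\pi\le\ell$ implies $\sum_gw_g\le C\ell/L$, so

$$\sum_{g\in\mathcal G_j}|(\Pi'-\tilde\Pi)[g]|\le C\ell^{1/2}\chi_j/L.\tag{11}$$

*Validity.* Take $h^+$ saturated at $\mu^+$. The following statements hold with probability tending to one. By (3), $\|h^+-\tilde h\|_\infty\le\hat\eta$. By (2) and root-$n_1$ consistency of $\tilde\beta$, we have $|\tilde t-\mu^{(\tilde h)}|+|\tilde\beta-\beta_0|\le\hat\theta$. So (1) gives

$$0\le D(h^+)(\mu^+-\mu^{(\tilde h)})\le\Pi\big[(y-\tilde t)o_{\tilde\beta}(e^{h^+}-e^{\tilde h})\big]+C\hat\theta\,\Pi\big[|h^+-\tilde h|\big].\tag{12}$$

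The first term on the right is at most $C/L$, because $\tilde h$ is saturated. Hence $|\mu^+-\tilde t|\le C(1/L+\hat\theta)$. It follows that $h^+=\tilde h$ outside the layer used to define $\hat\eta_1$. The Dvoretzky–Kiefer–Wolfowitz inequality then gives $\Pi[|h^+-\tilde h|]\le C\hat\eta_1$.

Now round $\Pi$ in the first term of (12), and apply (5), (10) and (11). For large $n$,

$$\mu^+-\mu^{(\tilde h)}\le\hat R-\frac1{2\ell\sqrt n}.\tag{13}$$

It remains to check that $\hat\mu_4+z_\alpha\hat\sigma_4/\sqrt{n_4}+1/(2\ell\sqrt n)$ is at least $\mu^{(\tilde h)}$ with probability at least $1-\alpha-o(1)$. Condition on block 1 and use (2). If $\sigma_{\tilde h}\le\ell^{-2}$, Chebyshev's inequality suffices. Otherwise apply the Berry–Esseen theorem, with error $O(\ell^2/\sqrt n)$, together with $\hat\sigma_4-\sigma_{\tilde h}=O_P(n^{-1/4})$.

*The size of $\hat R$.* Now suppose Assumption 1 holds with smooth $\pi$, and put $\rho=n^{-1/2+\gamma/2}$. The accuracy of $\tilde\pi$ implies that $\max_j\chi_j$, $\hat\theta$ and $\mu^+-\mu^{(\tilde h)}$ are all $O_P(\rho)$. Also $\hat s=O_P(1/L)$.

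Write $\zeta=\hat\eta/L^2$, and distinguish two cases along subsequences.

- If $L\le n^\gamma$, then (3) and Proposition 2 give $\hat\eta=O_P\{L^2(Ln^{-1/(d+4)})^{1/(3d+9)}\}=O_P(n^{-8\gamma})$.
- If $L>n^\gamma$, then $\zeta\le2\lambda L^{-2}$ and $\hat\eta_1=O_P(\ell n^{-\gamma})$.

In both cases $\zeta$ and $\hat\eta_1$ are $O_P(\ell n^{-\gamma})$. By (10),

$$\hat R\le C\ell\sum_{j=j_0}^J\min\{4^{-j},\zeta\}\sqrt{\tau_j}+O_P(\ell\,4^{-J})+o_P(n^{-1/2}).\tag{14}$$

The definition of $J$ gives $4^{-J}\le C\ell^{16/d}\Delta_4$.

If $d\ge8$, then $4^{-j}\sqrt{\tau_j}$ is nondecreasing in $j$. The first term of (14) is therefore at most $C\ell^24^{-J}$, and $\hat R=O_P(\ell^4\Delta_4)+o_P(n^{-1/2})$.

In the cases of part 1, $\Delta_4=O(n^{-4/7})$, so the second term of (14) is negligible. Since $\min\{4^{-j},\zeta\}\le2^{-jd/4}\zeta^{1-d/8}$, the first term is at most $C\ell^4\zeta^{1-d/8}(L/n)^{1/2}$. When $L\le n^\gamma$, this is $O_P(\ell^4n^{-1/2-\gamma/2})$. When $L>n^\gamma$ and $d\le5$, it is at most $C\ell^4L^{(d-6)/4}n^{-1/2}$. Thus $\hat R=o_P(n^{-1/2})$.

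Finally, $\Pi[|\tilde h-h^+|]\to0$ in probability, so $\phi_{\tilde h}-\phi_{h^+}\to0$ in $L^2(P)$, in probability. Block 4 is independent of $\tilde h$, and $n_4/n\to1$. By (2) and (4),

$$U_n^\dagger-U_n^\circ=\hat R-(\mu^+-\mu^{(\tilde h)})+o_P(n^{-1/2}).$$

By (13), the leading difference lies between $0$ and $\hat R$ with probability tending to one. This proves both parts. ∎
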